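\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{Exact confidence intervals for differentially private ratio statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
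Relative risks and odds ratios often have to be estimated from counts that were perturbed for differential privacy. Shoham and Ligett gave confidence intervals for this setting whose coverage tends to the nominal level when the noise is Gaussian or is negligible next to the sampling error. We replace this limit by an identity and remove the restriction on the noise. For any known zero-mean noise distributions of finite variance, we construct a randomized interval, computed from the two noisy counts alone, whose coverage \emph{equals} $1-\alpha$ for all sample sizes and all values of the two proportions. Whenever the noise variance is $o(n^2)$, its length is of the order of the standard error. For Laplace, Gaussian, discrete Laplace and discrete Gaussian noise in this whole range, and for arbitrary noise of variance $o(n)$, the length is asymptotically optimal, including the constant, even among intervals that are only asymptotically valid. We also show that exactness is a two-sided phenomenon: under pure differential privacy, every exact one-sided bound is trivial.
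\end{abstract}

\section{Introduction}

A data holder who publishes a frequency table under differential privacy (DP)~\cite{DMNS} typically adds noise to each count and announces the distribution of the noise. A reader who wants to compare two groups must then build a confidence interval (CI) for the relative risk or the odds ratio out of the noisy counts. The main theorem of Shoham and Ligett~\cite[Theorem 4.2]{SL25} addresses this task with a normal approximation, and states that the coverage of the resulting interval converges to $1-\alpha$.

Such a guarantee leaves two gaps. It says nothing at any given sample size, and the simulations in~\cite{SL25} report coverage as low as $0.72$ at nominal level $0.95$ (or $0.91$ after a variance adjustment). Also, the approximation can fail even in the limit once non-Gaussian noise is as large as the sampling error. The natural remedy is to use the true distribution of the estimator, but this distribution depends on the unknown baseline risk as well as on the ratio. Estimating the baseline risk gives approximate coverage, and maximizing over it gives conservative coverage.

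We show that the baseline risk can be eliminated exactly. Our main result (Theorem~\ref{thm:main}) is an interval $I$ for the ratio $\theta$ with
\[
\prob(\theta\in I)=1-\alpha
\]
for all sample sizes, all proportions, and any known zero-mean noise of finite variance. The interval shrinks at the rate of the standard error, even when the noise dominates the sampling error. Where the intervals of Shoham and Ligett are asymptotically valid for the reasons above, its endpoints differ from theirs by a vanishing fraction of the width. For the standard noise distributions we prove a matching lower bound, so exact coverage costs nothing in first-order length (Section~\ref{sec:lower}).

The construction rests on an operator that turns any smooth compactly supported function of the noisy counts into a statistic whose mean is exactly zero at the true ratio (Section~\ref{sec:zero}). This operator is close to a Stein operator for the distribution of the estimation error. Solving the Stein equation therefore gives a mean-zero statistic that is nearly the centered indicator of the ideal interval. The discrepancy has small total variation as a function of $\theta$, which lets us absorb it into a rarely used second random interval (Section~\ref{sec:alg}).

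\subsection{Related work}

Our starting point is~\cite{SL25}, which builds on the analysis of ratios of noisy counts by Lin et al.~\cite{Lin}. The strongest results we know for this problem are in the later paper of Shoham and Ligett~\cite{SL26}. It adds the odds ratio and, for groups of comparable size $n$, proves asymptotic validity for Gaussian noise of variance $o(n^2)$ and Laplace noise of variance $o(n)$. Theorem~\ref{thm:main} covers all of these cases.

For a single proportion there is no nuisance parameter, and Awan and Slavkovi\'c~\cite{AS} obtain exact and optimal private inference. For two proportions, Awan and Vadhan~\cite{AV} give an optimal unbiased test that satisfies only a weakened form of privacy, and a fully private test whose level is justified asymptotically. The private parametric bootstrap~\cite{FWS} is also asymptotic. Finite-sample coverage of \emph{at least} $1-\alpha$ is available from the simulation-based method of Awan and Wang~\cite{AW}, or by maximizing over the nuisance parameter as in~\cite{BB}. Without noise, conditioning on the total count gives exact randomized inference for the odds ratio~\cite{Tocher}, but in our setting the total is not observed. We know of no earlier shrinking interval with constant coverage for a two-sample parameter that is computed from noisy counts.

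Several of our tools are borrowed. Producing exactly similar tests by applying an operator to an arbitrary function is Wijsman's $D$-method for exponential families~\cite{Wijsman}; see also Linnik~\cite{Linnik}. Clearing the denominators of a ratio goes back to Fieller~\cite{Fieller}, and band-limited kernels are standard in deconvolution~\cite{SC}. We solve Stein's equation~\cite{Stein} by the generator method~\cite{Barbour}, with the semigroup formula that Arras and Houdr\'e~\cite{AH} use for self-decomposable laws. Describing a randomized interval by its inclusion probabilities follows~\cite{GM}. Our contribution is an exact operator for binomial counts under arbitrary noise, and the proof that it yields an interval of optimal length.

\section{Preliminaries}

\subsection{A ratio of two proportions}

Let $X\sim \mathrm{Bin}(n_x,p_x)$ and $Y\sim \mathrm{Bin}(n_y,p_y)$, where $n_x,n_y\ge1$ and $\bp=(p_x,p_y)\in(0,1)^2$. The analyst sees
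\[
\widetilde X=X+L_x,\qquad \widetilde Y=Y+L_y,
\]
where $L_x,L_y$ have mean zero and finite variances $\Sigma_x,\Sigma_y$, and $X,Y,L_x,L_y$ are independent. The target is
\[
\theta(\bp)=\frac{p_x/(1-\gamma p_x)}{p_y/(1-\gamma p_y)},
\]
which is the \textbf{relative risk} for $\gamma=0$ and the \textbf{odds ratio} for $\gamma=1$. Put $\widetilde\bp=(\widetilde X/n_x,\widetilde Y/n_y)$, and $\widetilde\theta=\theta(\widetilde\bp)$ when $\widetilde\bp\in(0,1)^2$. A formula written without the subscripts $x,y$ applies to each group separately.

The sample sizes and the two noise distributions are public, and we call them the \emph{design}. All limits are taken along a sequence of designs with
\begin{equation}\label{eq:regime}
n_x,n_y\to\infty,\qquad \Sigma_x=o(n_x^2),\qquad \Sigma_y=o(n_y^2).
\end{equation}
This makes $\widetilde\bp$ consistent. Nothing is assumed about $n_x/n_y$.

\subsection{Differential privacy}

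A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\prob(\mathcal M(D)\in A)\le e^\varepsilon\prob(\mathcal M(D')\in A)+\delta$ for all events $A$ and all datasets $D,D'$ that differ in one record. Adding $\mathrm{Lap}(2/\varepsilon)$ noise to both counts is $(\varepsilon,0)$-DP~\cite{DMNS}, and Gaussian noise calibrated as in~\cite{BW} is $(\varepsilon,\delta)$-DP. Our interval uses only $\widetilde X,\widetilde Y$, the design and independent randomness. By post-processing, it has the same privacy guarantee as the counts.

\subsection{Properties of the interval}

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$.

\begin{definition}[Exact CI]
A randomized interval $I\subseteq(0,\infty)$ is an exact $(1-\alpha)$-CI if $\prob_\bp(\theta(\bp)\in I)=1-\alpha$ for every $\bp\in(0,1)^2$.
\end{definition}

Exactness alone is easy: return $(0,\infty)$ with probability $1-\alpha$ and $\emptyset$ otherwise. The problem is to be exact and short at once. We measure length on the log scale, $|I|=\log(\sup I/\inf I)$, with $|\emptyset|=0$.

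The benchmark comes from linearizing $\log\widetilde\theta-\log\theta$. With independent standard Gaussians $N_x,N_y$, define
\begin{equation}\label{eq:W}
E=\frac{\sqrt{np(1-p)}\,N+L}{np(1-\gamma p)},\qquad
s(\bp)^2=\var(E_x-E_y),\qquad W_\bp=\frac{E_x-E_y}{s(\bp)}.
\end{equation}
Thus $s(\bp)$ is the standard error and $W_\bp$ is the standardized error, which need not be close to Gaussian. Let
\[
Q_\bp(\alpha)=\min\{b-a:\ \prob(a\le W_\bp\le b)\ge1-\alpha\}\le 2/\sqrt\alpha .
\]
An oracle that knew the error distribution would report an interval of length $s(\bp)Q_\bp(\alpha)$. We attain this length under the following condition, which is not needed for exact coverage or for the rate.

\begin{definition}[Regular noise]\label{def:regular}
The noise in a sequence of designs is regular if, in each group and for every $\Omega>0$,
\[
\liminf\ \inf_{|\omega|\le\Omega}\big|\E\exp\big(\ii\omega L/\sqrt{n+\Sigma}\big)\big|>0 .
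\]
\end{definition}

Any noise with $\Sigma=o(n)$ is regular, since $|\E e^{\ii\omega L}|\ge1-\Sigma\omega^2/2$. Infinitely divisible noise is regular at every scale, since the L\'evy--Khintchine formula gives $|\E e^{\ii\omega L}|\ge e^{-\Sigma\omega^2/2}$. This covers Laplace, Gaussian and discrete Laplace noise. Discrete Gaussian noise is regular too, because along subsequences it either has bounded variance or is asymptotically Gaussian.

\subsection{Intervals based on a normal approximation}

For $\gamma=0$, Theorem 4.5 of~\cite{SL25} uses the interval $\widetilde\theta\,(1\pm z\,s(\widetilde\bp))$, which we call \emph{adjusted}. Theorem 4.2 there uses the \emph{unadjusted} interval, in which $s$ is computed with $\Sigma_x=\Sigma_y=0$. That theorem is stated for $\Sigma=O(n)$, but part (i) below shows that the hypothesis must be read as $\Sigma=o(n)$. Part (ii) shows that adjusting the variance is not enough in general.

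\begin{claim}
Let $\gamma=0$, $\bp=(\frac12,\frac12)$ and $\alpha=0.05$.
(i) With $n_x=n_y=n$ and Gaussian noise of variance $3n/4$, the coverage of the unadjusted interval tends to $2\Phi(z/2)-1\approx0.67$.
(ii) With $n_y=n_x^2$ and Laplace noise of variance $n_x^{3/2}$ in both groups, the coverage of the adjusted interval tends to $1-e^{-\sqrt2z}\approx0.937$.
\end{claim}

\begin{proof}
By the delta method, $(\widetilde\theta-1)/s(\bp)$ has the same limit law as $W_\bp$. In (i) this law is standard Gaussian and $s(\bp)^2=8/n$, while the interval uses the variance $(2+o_P(1))/n$. In (ii) the term $L_x$ dominates~\eqref{eq:W}, so the limit is Laplace with variance one.
\end{proof}

\section{Mean-zero statistics of noisy counts}\label{sec:zero}

Fix a design, a margin $\tau\in(0,1/4)$ and a bandwidth $\Omega\ge1/2$. Define
\[
w=\sqrt{\tau(1-\tau)n+\Sigma},\qquad \chi(\omega)=\E e^{\ii\omega L/w},\qquad \kappa=\max(w_x/n_x,\ w_y/n_y).
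\]
The function $\chi$ is $C^2$, with $|\chi'|,|\chi''|\le1$. We require that, for some $c_0>0$ and in both groups,
\begin{equation}\label{eq:band}
|\chi(\omega)|\ge c_0\qquad\text{for }|\omega|\le2\Omega .
\end{equation}
For $\Omega=c_0=1/2$ this holds for \emph{every} design, since $|\chi(\omega)|\ge1-\omega^2/2$.

Fix also a reference point $\bar\bp=(\bar p_x,\bar p_y)\in[\tau,1-\tau]^2$. It need not be close to the true $\bp$. Write $\bar s=s(\bar\bp)$, $\bar\theta=\theta(\bar\bp)$ and
\[
\widetilde\xi=\frac{n(\widetilde p-\bar p)}{w},\qquad
\mu=\frac{n(p-\bar p)}{w},\qquad
v=\frac{n\bar p(1-\bar p)}{w^2},\qquad
\beta=\frac{w}{n\bar p(1-\gamma\bar p)\,\bar s}.
\]
Then
\begin{equation}\label{eq:Wbar}
W_{\bar\bp}=\beta_x(\sqrt{v_x}N_x+L_x/w_x)-\beta_y(\sqrt{v_y}N_y+L_y/w_y).
\end{equation}
Each bracket has variance at least one, so $\beta_x^2+\beta_y^2\le1$. In particular $\bar s\ge\kappa$.

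\subsection{A single noisy count}

A finite signed measure $\nu$ defines the convolution operator $G\mapsto\int G(\cdot+u)\,\nu(\mathrm du)$, whose \emph{symbol} is $\int e^{\ii\omega u}\nu(\mathrm du)$. Fix a smooth, real, even function $\varphi$, depending only on $\Omega$, that equals $1$ on $[-\Omega,\Omega]$ and vanishes outside $[-2\Omega,2\Omega]$. Let $\cS$ and $\cN$ be the convolution operators with symbols
\[
\varphi\qquad\text{and}\qquad-\ii(\varphi\chi)'/\chi ,
\]
the latter taken to be zero outside $[-2\Omega,2\Omega]$. By~\eqref{eq:band}, both symbols are $C^1$, compactly supported and Hermitian, so both kernels are real and integrable (Lemma~\ref{lem:fourier}).

For a function $G$ of a real variable $\xi$, let $\Delta G(\xi)=w\,[G(\xi)-G(\xi-1/w)]$, and define
\begin{equation}\label{eq:ops}
\cC G=\cS[\xi G]-\cN G,\qquad
\cB=\cS-\frac{\bar p}{w}\cS\Delta-\frac1n\cC\Delta,\qquad
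\cZ=\cC-v\,\cS\Delta-\frac{1-\bar p}{w}\cC\Delta .
\end{equation}
These operators do not involve $p$. In expectation, however, passing from $\cB$ to $\cZ$ multiplies by the unknown $\mu$.

\begin{claim}\label{clm:one}
For every smooth compactly supported $G$ and every $p\in(0,1)$,
$\E[\cZ G(\widetilde\xi)]=\mu\,\E[\cB G(\widetilde\xi)]$.
\end{claim}

\begin{proof}
Let $M$ be the convolution of the kernel of $\cS$ with the law of $L/w$. Its symbol is $\varphi\chi$, so $uM(\mathrm du)$ has symbol $-\ii(\varphi\chi)'$. Hence, for every real $u_0$,
\[
\E\,\cS G(u_0+L/w)=\int G(u_0+u)M(\mathrm du),\qquad
\E\,\cN G(u_0+L/w)=\int uG(u_0+u)M(\mathrm du).
\]
Applying the first formula to $\xi G$ and subtracting the second gives
\begin{equation}\label{eq:C}
\E\,\cC G(u_0+L/w)=u_0\,\E\,\cS G(u_0+L/w).
\end{equation}
For an integer $m$ let $H(m)=\E\,\cS G((m-n\bar p+L)/w)$. Replacing $G$ by $\Delta G$ replaces $H(m)$ by $w[H(m)-H(m-1)]$. So~\eqref{eq:ops} and~\eqref{eq:C} give
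\begin{align*}
\E[\cB G(\widetilde\xi)\mid X=m]&=\frac mnH(m-1)+\frac{n-m}{n}H(m),\\
w\,\E[\cZ G(\widetilde\xi)\mid X=m]&=(m-n\bar p)H(m)-(1-\bar p)\,m\,[H(m)-H(m-1)]\\
&=(1-\bar p)\,mH(m-1)-\bar p\,(n-m)H(m).
\end{align*}
If $X^-\sim\mathrm{Bin}(n-1,p)$, then $\E[XH(X-1)]=np\,\E H(X^-)$ and $\E[(n-X)H(X)]=n(1-p)\E H(X^-)$. The two conditional expectations above therefore average to $\E H(X^-)$ and $n(p-\bar p)\E H(X^-)$.
\end{proof}

\subsection{A ratio of noisy counts}

Reparametrize a candidate ratio $\theta\in(0,\infty)$ by the increasing function
\[
t=t(\theta)=\frac{2r}{\bar s},\qquad\text{where } r=\frac{\theta-\bar\theta}{\theta+\bar\theta}.
\]
Put $k=w/(n\bar p)$ and $l=\gamma w/(n(1-\gamma\bar p))$. Then $p/\bar p=1+k\mu$, $(1-\gamma p)/(1-\gamma\bar p)=1-l\mu$ and $k+l=\beta\bar s$. Since $\theta/\bar\theta=(1+r)/(1-r)$, the equation $\theta(\bp)=\theta$ is equivalent to the vanishing of
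\begin{align}
P_\theta(\mu_x,\mu_y)&=\frac{(1-r)(1+k_x\mu_x)(1-l_y\mu_y)-(1+r)(1-l_x\mu_x)(1+k_y\mu_y)}{\bar s}\notag\\
&=-t+\beta_x\mu_x-\beta_y\mu_y-\frac t2\big[(k_x-l_x)\mu_x+(k_y-l_y)\mu_y\big]\label{eq:P}\\
&\qquad+\Big[\frac{l_xk_y-k_xl_y}{\bar s}+\frac t2(k_xl_y+l_xk_y)\Big]\mu_x\mu_y .\notag
\end{align}
Let $\cD_\theta$ be the operator on functions of $(\xi_x,\xi_y)$ obtained from~\eqref{eq:P} by the substitution
\[
1\mapsto\cB_x\cB_y,\qquad \mu_x\mapsto\cZ_x\cB_y,\qquad \mu_y\mapsto\cB_x\cZ_y,\qquad \mu_x\mu_y\mapsto\cZ_x\cZ_y,
\]
where each factor acts on its own variable.

\begin{claim}\label{clm:two}
For every smooth compactly supported $G$ on $\R^2$ and every $\bp\in(0,1)^2$ with $\theta(\bp)=\theta$, we have $\E_\bp[\cD_\theta G(\widetilde\xi_x,\widetilde\xi_y)]=0$.
\end{claim}

\begin{proof}
Operators in different variables commute, and $\widetilde\xi_x,\widetilde\xi_y$ are independent. Applying Claim~\ref{clm:one} to one variable at a time, we find that the expectation is $P_\theta(\mu_x,\mu_y)\,\E_\bp[\cB_x\cB_yG(\widetilde\xi_x,\widetilde\xi_y)]=0$.
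\end{proof}

\section{Exact confidence interval for the relative risk and the odds ratio}

We state the main theorem and its consequences for the two standard mechanisms, and then describe the interval.

\begin{theorem}[Exact CI for a ratio]\label{thm:main}
Let $\gamma\in\{0,1\}$ and $\alpha\in(0,1)$. For every sequence of designs satisfying~\eqref{eq:regime} there are randomized intervals $I$, computed from $\widetilde X$ and $\widetilde Y$, with the following properties.
\begin{enumerate}
\item[(a)] For every design in the sequence and every $\bp\in(0,1)^2$,
\[
\prob_\bp\big(\theta(\bp)\in I\big)=1-\alpha .
\]
\item[(b)] $\prob_\bp\big(|I|\le15\,s(\bp)/\sqrt\alpha\big)\to1$.
\item[(c)] If the noise is regular, then $\prob_\bp\big(|I|\le s(\bp)[Q_\bp(\alpha-\zeta)+\zeta]\big)\to1$ for every $\zeta\in(0,\alpha)$.
\item[(d)] If in each group the noise is Gaussian or has $\Sigma=o(n)$, then the endpoints of $I$ are
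\[
\widetilde\theta\,\big(1\pm z\,s(\widetilde\bp)+o_P(s(\bp))\big).
\]
\end{enumerate}
The convergence in (b)--(d) is uniform over $\bp$ in compact subsets of $(0,1)^2$.
\end{theorem}

\begin{corollary}[Exact CI with the Laplace mechanism]
Let $L_x,L_y\sim\mathrm{Lap}(2/\varepsilon)$, where $n_x,n_y\to\infty$ and $\varepsilon\min(n_x,n_y)\to\infty$. Then $I$ is an exact CI, it is $(\varepsilon,0)$-DP, and $|I|\le(2q_\bp+o_P(1))\,s(\bp)$, where $q_\bp$ is the $(1-\alpha/2)$-quantile of $W_\bp$.
\end{corollary}

Indeed, $W_\bp$ is then a combination of one Gaussian and two Laplace variables of variance one, with a unit vector of coefficients. Its density is positive, symmetric and log-concave, so $Q_\bp(\alpha)=2q_\bp$. This quantile is jointly continuous in $\alpha$ and the unit vector, and compactness lets us send $\zeta\to0$ in (c).

\begin{corollary}[Exact CI with the Gaussian mechanism]
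Let $L_x,L_y$ be Gaussian, calibrated so that the release is $(\varepsilon,\delta)$-DP, and assume~\eqref{eq:regime}. Then $I$ is an exact CI, it is $(\varepsilon,\delta)$-DP, and its endpoints differ from $\widetilde\theta\,(1\pm z\,s(\widetilde\bp))$ by an $o_P(1)$ fraction of its width.
\end{corollary}

\subsection{Constructing the interval}\label{sec:alg}

The construction has three parameters: $\tau$ and $\Omega$ as in Section~\ref{sec:zero}, and a grid spacing $K\ge1$. From now on, $C$ denotes constants that depend only on $\alpha,\tau,\Omega,c_0$. For a function $F$ of one real variable, let
\[
\|F\|=\sup|F|+(\text{total variation of }F).
\]
This norm does not increase under a monotone change of variable.

\paragraph{A local interval.}
Let $U$ have density $\frac{3}{8\pi}\big(\frac{\sin(u/4)}{u/4}\big)^4$. It has mean zero and variance $12$, and its characteristic function vanishes outside $[-1,1]$. For a reference point $\bar\bp$, take $U$ independent of $W_{\bar\bp}$ and let $[a,b]$ be a shortest interval with $\prob(W_{\bar\bp}+U/\Omega\in[a,b])=1-\alpha$. The variance of $W_{\bar\bp}+U/\Omega$ is at most $49$, so Chebyshev's inequality gives
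\begin{equation}\label{eq:ab}
b-a\le14/\sqrt\alpha,\qquad |a|,|b|\le C .
\end{equation}
Define
\[
d=\beta_x\xi_x-\beta_y\xi_y-t(\theta),\qquad h(d)=\prob(d+U/\Omega\in[a,b]).
\]
Then $\E h(W_{\bar\bp})=1-\alpha$. The set $\{\theta:d+U/\Omega\in[a,b]\}$ is an interval that contains $\theta$ with probability $h(d)$. It is approximately valid when $\bp$ is close to $\bar\bp$. Let $g$ be the solution of the Stein equation for $h$, given explicitly in~\eqref{eq:g} below.

\paragraph{A grid of reference points.}
A \emph{cell} is a pair $j=(j_x,j_y)\in\mathbb Z^2$ whose center $\bar\bp$, given by $\bar p=jKw/n$ in each group, lies in $[\tau,1-\tau]^2$. There are finitely many cells. We attach a subscript $j$ to the objects built from the center of cell $j$. A possible release $(x,y)\in\R^2$ has coordinates $\xi_x=x/w_x-j_xK$ and $\xi_y=y/w_y-j_yK$ in cell $j$, so the coordinates of different cells differ only by translations.

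Fix a smooth $\rho\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Let
\[
\rho_j=\rho(\xi_x/K)\rho(\xi_y/K),\qquad G_{j,\theta}=\rho_j\,g_j(d_j).
\]
Regarding all of these as functions of the release, define
\begin{equation}\label{eq:e}
e(\theta;x,y)=\sum_j\Big(\cD_{j,\theta}G_{j,\theta}-\rho_j\,[h_j(d_j)-(1-\alpha)]\Big),\qquad
\eta=\sup_{(x,y)\in\R^2}\|e(\cdot\,;x,y)\| .
\end{equation}
The number $\eta$ depends only on public quantities. The main estimate says that it is small.

\begin{claim}\label{clm:eta}
For every design satisfying~\eqref{eq:band}, $\eta\le C\big(K^{-1/2}+(\kappa+\kappa^2)K^3\big)$.
\end{claim}

\paragraph{The algorithm.}
Let $\alpha_0=\min(\alpha,1-\alpha)$ and $\lambda=\alpha_0/(\alpha_0+\eta)$. The algorithm \textit{ExactRatioCI}$(\widetilde X,\widetilde Y)$ evaluates $\rho_j$, $d_j$ and $e$ at the observed release, sets $\Lambda=\lambda\sum_j\rho_j\le\lambda$, and takes one of two branches.
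\begin{enumerate}
\item With probability $\lambda\rho_j$ it selects cell $j$, draws $U$, and returns
\[
I=\{\theta:\ a_j\le d_j+U/\Omega\le b_j\}.
\]
\item With the remaining probability $1-\Lambda$ it sets $F(\theta)=1-\alpha+\lambda e(\theta)/(1-\Lambda)$ and lets $V(\theta)$ be the total variation of $F$ on $(0,\theta]$. It draws $U'$ uniformly from $(0,1)$ and returns
\[
I=\{\theta:\ V(\theta)<U'\le V(\theta)+F(\theta)\}.
\]
\end{enumerate}

\begin{claim}\label{clm:exact}
For every design and all parameters satisfying~\eqref{eq:band}, the output of \textit{ExactRatioCI} is an interval, and it is an exact $(1-\alpha)$-CI.
\end{claim}

\begin{proof}
The first branch returns an interval because $d_j$ is monotone in $\theta$. The second does because $V$ and $V+F$ are both nondecreasing. Moreover $\lambda\|e\|\le\lambda\eta=\alpha_0(1-\lambda)\le\alpha_0(1-\Lambda)$, so $\|F-(1-\alpha)\|\le\alpha_0$. It follows that $0\le V\le V+F\le1$, and the second branch includes $\theta$ with probability $F(\theta)$. Therefore
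\[
\prob(\theta\in I\mid\widetilde X,\widetilde Y)
=\lambda\sum_j\rho_jh_j(d_j)+(1-\Lambda)(1-\alpha)+\lambda e
=1-\alpha+\lambda\sum_j\cD_{j,\theta}G_{j,\theta}.
\]
(If $\Lambda=1$, then $\eta=0$ and the formula still holds.) At $\theta=\theta(\bp)$, every term of the last sum has mean zero by Claim~\ref{clm:two}.
\end{proof}

Appendix~\ref{app:main} proves Claim~\ref{clm:eta} and completes the proof of Theorem~\ref{thm:main}. In outline, $\kappa\to0$ under~\eqref{eq:regime}, so a slowly growing $K$ makes $\eta\to0$. The first branch is then taken with probability tending to one, and it selects a cell close to the true $\bp$.

\subsection{Exact coverage costs nothing in first-order length}\label{sec:lower}

For the standard noise distributions, the length in Theorem~\ref{thm:main}(c) cannot be improved by any other use of the same release, even if coverage is required only asymptotically and only on a small set of parameters.

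\begin{theorem}[Lower bound on length]\label{thm:lower}
Assume~\eqref{eq:regime}, and that in each group the noise is integer-valued, is Gaussian, is Laplace, or has $\Sigma=o(n)$. Let $\mathcal P\subset(0,1)^2$ be compact with nonempty interior. Let $J$ be randomized intervals computed from $\widetilde X,\widetilde Y$ with $\liminf\inf_{\bp\in\mathcal P}\prob_\bp(\theta(\bp)\in J)\ge1-\alpha$. Then, for every $\zeta\in(0,1-\alpha)$,
\[
\liminf\ \sup_{\bp\in\mathcal P}\ \prob_\bp\big(|J|>s(\bp)[Q_\bp(\alpha+\zeta)-\zeta]\big)\ge\zeta/2 .
\]
\end{theorem}

The proof, in Appendix~\ref{app:missing}, is the classical flat-prior argument for location families. The theorem includes the case of no noise. So when $\Sigma=o(n)$, our interval is asymptotically as short as the best non-private one.

\subsection{The two tails cannot be made exact separately}

Exact intervals are usually built by intersecting two exact one-sided bounds. In our setting that route is closed.

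\begin{claim}\label{clm:onesided}
Suppose that the release consists of counts with Gaussian noise, or is the output of any $(\varepsilon,0)$-DP mechanism. Let $\underline\theta\in[0,\infty]$ be a randomized function of the release. If $\prob_\bp(\underline\theta\le\theta(\bp))$ does not depend on $\bp\in(0,1)^2$, then $\underline\theta\in\{0,\infty\}$ almost surely.
\end{claim}

\begin{proof}
Let $\prob_0$ be the law of $\underline\theta$ given $X=Y=0$. Fix $\theta$ and let $\bp\to(0,0)$ along the curve $\theta(\bp)=\theta$. The law of $\underline\theta$ converges to $\prob_0$ in total variation, so $\prob_0(\underline\theta\le\theta)$ is the same for all $\theta\in(0,\infty)$. Hence $\prob_0(0<\underline\theta<\infty)=0$. For the releases in question, the law of $\underline\theta$ under any $\bp$ is absolutely continuous with respect to $\prob_0$.
\end{proof}

The same limit shows that any interval with coverage at least $1-\alpha$ is unbounded with positive probability, as in~\cite{GH}. This is why we bound length in probability and not in expectation.

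\paragraph{Limitations.}
Our coverage guarantee holds at every sample size, but our length guarantees are asymptotic and concern proportions bounded away from $0$ and $1$. The second branch can return a very long or an empty interval, and in small samples it may be taken often. We have not optimized constants or run simulations, and we make no claim about width at the sample sizes studied in~\cite{SL25}. We do not know whether regularity is necessary in Theorem~\ref{thm:main}(c).

\appendix

\section{Analysis of the exact confidence interval}\label{app:main}

\subsection{Solving the Stein equation}

\begin{lemma}\label{lem:fourier}
Let $A$ be a $C^1$ function supported in $[-2\Omega,2\Omega]$ with $|A|,|A'|\le C$, and let $\nu(u)=\int A(\omega)e^{\pm\ii\omega u}\dd\omega$. Then, with a larger constant $C$ and for all $K\ge1$,
\[
\sup|\nu|\le C,\qquad\int|\nu|\le C,\qquad\int|\nu(u)|\min(1,|u|/K)\dd u\le CK^{-1/2}.
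\]
\end{lemma}

\begin{proof}
The first bound is immediate. Plancherel's theorem gives $\int(1+u^2)|\nu|^2\le C$. The other two bounds follow by Cauchy--Schwarz, using $\int\min(u^{-2},K^{-2})\dd u=4/K$ for the last.
\end{proof}

By~\eqref{eq:band}, the lemma applies to the kernels of $\cS$, $\cN$ and $\cS\partial$, where $\partial$ denotes differentiation and $\cS\partial$ is the convolution operator with symbol $\ii\omega\varphi(\omega)$. For a reference point $\bar\bp$, define the two-dimensional convolution operator
\[
\cT=\beta_x(\cN_x+v_x\cS_x\partial_x)\cS_y-\beta_y\cS_x(\cN_y+v_y\cS_y\partial_y).
\]
Since $\beta\le1$ and $v\le C$, it is a combination, with bounded coefficients, of four product kernels that do not depend on $\bar\bp$.

By~\eqref{eq:Wbar}, the characteristic function of $W_{\bar\bp}$ is
\[
\psi(\omega)=\chi_x(\beta_x\omega)\,\chi_y(-\beta_y\omega)\exp\big(-(v_x\beta_x^2+v_y\beta_y^2)\omega^2/2\big).
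\]
On $[-\Omega,\Omega]$ we have $|\psi|\ge c_0^2e^{-\Omega^2/2}$ and $|\psi'|\le1$. Fourier inversion gives
\[
h(d)=\int A(\omega)e^{\ii\omega d}\dd\omega,\qquad
A(\omega)=\frac{\E e^{\ii\omega U/\Omega}}{2\pi}\int_a^be^{-\ii\omega u}\dd u .
\]
The function $A$ is $C^1$ and supported in $[-\Omega,\Omega]$, and $|A|,|A'|\le C$ by~\eqref{eq:ab}. Define
\begin{equation}\label{eq:g}
g(d)=\int_0^1g_c(cd)\dd c,\qquad
g_c(u)=\int_{-\Omega}^{\Omega}\ii\omega A(\omega)\frac{\psi(\omega)}{\psi(c\omega)}e^{\ii\omega u}\dd\omega .
\end{equation}
This function is smooth, and it is real by Hermitian symmetry.

\begin{lemma}\label{lem:stein}
For $0\le m\le4$, the functions $g^{(m)}(d)$ and $d\,g^{(m)}(d)$ have norm at most $C$ on $\R$. Moreover, with $d=\beta_x\xi_x-\beta_y\xi_y-t$,
\begin{equation}\label{eq:stein}
\cS_x\cS_y[d\,g(d)]-\cT[g(d)]=h(d)-(1-\alpha).
\end{equation}
\end{lemma}

\begin{proof}
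On functions of $d$, the operators $\cS_x\cS_y$ and $\cT$ act as one-dimensional convolutions with measures of total variation at most $C$. Let $|\omega|\le\Omega$. The function $e^{\ii\omega d}$ has frequencies $\beta_x\omega$ and $-\beta_y\omega$, at which $\varphi=1$ and $\varphi'=0$. Hence $\cS_x\cS_ye^{\ii\omega d}=e^{\ii\omega d}$, and $\cT$ multiplies $e^{\ii\omega d}$ by
\[
-\ii\beta_x\frac{\chi_x'}{\chi_x}(\beta_x\omega)+\ii\beta_y\frac{\chi_y'}{\chi_y}(-\beta_y\omega)+\ii(v_x\beta_x^2+v_y\beta_y^2)\omega=-\ii\frac{\psi'(\omega)}{\psi(\omega)} .
\]
It follows that
\begin{align}
d\,g(d)-\cT g(d)
&=\int_{-\Omega}^\Omega A(\omega)\int_0^1\Big(\ii\omega d-\omega\frac{\psi'(c\omega)}{\psi(c\omega)}\Big)\frac{\psi(\omega)}{\psi(c\omega)}e^{\ii c\omega d}\dd c\dd\omega\notag\\
&=\int_{-\Omega}^\Omega A(\omega)\Big[\frac{\psi(\omega)}{\psi(c\omega)}e^{\ii c\omega d}\Big]_{c=0}^{c=1}\dd\omega
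=h(d)-\E h(W_{\bar\bp})=h(d)-(1-\alpha).\label{eq:stein1}
\end{align}
In particular, $d\,g(d)=h(d)-(1-\alpha)+\cT g(d)$ is an integral of the functions $e^{\ii\omega d}$, $|\omega|\le\Omega$, against a finite measure. It is therefore fixed by $\cS_x\cS_y$, which proves~\eqref{eq:stein}.

Applying Lemma~\ref{lem:fourier} to the derivatives of $h$ and $g_c$ gives $\|h^{(m)}\|,\|g_c^{(m)}\|\le C$ for $m\le4$, uniformly in $c$. The norm is invariant under dilation and $g^{(m)}(d)=\int_0^1c^mg_c^{(m)}(cd)\dd c$, so $\|g^{(m)}\|\le C$. Finally, differentiating~\eqref{eq:stein1} gives
\[
d\,g^{(m)}=(h-1+\alpha)^{(m)}+\cT g^{(m)}-m\,g^{(m-1)},
\]
where the last term is absent for $m=0$. The right side has norm at most $C$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:eta}}

All norms in this proof are taken in $\theta$, at a fixed release. For fixed $(\xi_x,\xi_y)$ the map $\theta\mapsto d$ is monotone, so the bounds of Lemma~\ref{lem:stein} hold for these norms too. We use that $1/w$ and $1/n$ are at most $C\min(1,\kappa)$, which follows from $w^2\ge\tau(1-\tau)n$. Also $0\le k,l\le\min(\bar s,C\kappa)$.

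\paragraph{Step 1: the leading part of the operator.}
Call an operator in one variable \emph{elementary} if it has the form $G\mapsto T[\xi^m\partial^{m'}G]$, where $m\le1$, $m'\le2$, and $T$ is convolution with a measure of total variation at most $C$ that does not depend on the cell. We have
\begin{gather*}
\Delta G(\xi)=\int_0^1G'(\xi-u/w)\dd u,\qquad
(\Delta-\partial)G(\xi)=-\frac1w\int_0^1(1-u)G''(\xi-u/w)\dd u,\\
\xi\,\Delta G(\xi)=\int_0^1\Big[(\xi-u/w)+u/w\Big]G'(\xi-u/w)\dd u .
\end{gather*}
So each of $\cS$, $\cC$, $\cS\partial$, $\cS\Delta$, $\cC\Delta$ and $w\,\cS(\Delta-\partial)$ is a sum of boundedly many elementary operators. Let $\cZ^0=\cC-v\,\cS\partial$. By~\eqref{eq:ops}, $\cB-\cS$ and $\cZ-\cZ^0$ are combinations of boundedly many elementary operators, with coefficients of size at most $C\min(1,\kappa)$. Define
\[
\cD^0_\theta=-t\,\cS_x\cS_y+\beta_x\cZ^0_x\cS_y-\beta_y\cS_x\cZ^0_y .
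\]
In~\eqref{eq:P}, every term after $-t+\beta_x\mu_x-\beta_y\mu_y$ has a coefficient of the form $c_1+c_2t$ with $|c_1|,|c_2|\le C(\kappa+\kappa^2)$. Therefore
\[
\cD_\theta-\cD^0_\theta=\mathcal E+t\,\mathcal E',
\]
where $\mathcal E$ and $\mathcal E'$ do not depend on $\theta$. Each is a combination of boundedly many products of an elementary operator in $\xi_x$ and one in $\xi_y$, with coefficients of size at most $C(\kappa+\kappa^2)$.

\paragraph{Step 2: bounding the remainder.}
Consider one such product. Before the convolution is applied, it turns $G_{j,\theta}$ into
\[
R_j=\xi_x^{m_x}\xi_y^{m_y}\,\partial_x^{m_x'}\partial_y^{m_y'}G_{j,\theta}.
\]
At any release, $R_j$ vanishes identically in $\theta$ for all but four cells, and in those cells $|\xi_x|,|\xi_y|\le K$. There $R_j$ is a combination of the functions $g_j^{(m)}(d_j)$, $m\le4$, with coefficients of size at most $CK^2$ that do not depend on $\theta$. Since $t_j=(\beta_x\xi_x-\beta_y\xi_y)-d_j$, Lemma~\ref{lem:stein} gives
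\[
\sum_j\big(\|R_j\|+\|t_jR_j\|\big)\le CK^3\qquad\text{at every release.}
\]
The convolution is the same for all cells and commutes with multiplication by $t_j$. By the triangle inequality, it preserves this bound up to a constant. Thus
\begin{equation}\label{eq:step2}
\sum_j\big\|(\cD_{j,\theta}-\cD^0_{j,\theta})G_{j,\theta}\big\|\le C(\kappa+\kappa^2)K^3 .
\end{equation}

\paragraph{Step 3: moving the cutoffs outside.}
Substituting $\cZ^0G=\cS[\xi G]-\cN G-v\,\cS\partial G$ gives
\[
\cD^0_{j,\theta}G_{j,\theta}=\cS_x\cS_y[\rho_j\,d_jg_j(d_j)]-\cT_j[\rho_j\,g_j(d_j)].
\]
Let $T$ be $\cS_x\cS_y$ or one of the four cell-independent products that make up $\cT_j$, and let $\nu_x(u_x)\nu_y(u_y)$ be its kernel. Let $F_j$ be $g_j(d_j)$ or $d_jg_j(d_j)$, so that $\|F_j\|\le C$ at every release. Since $\rho$ is bounded and Lipschitz, and at most eight terms of the next sum are nonzero,
\[
\sum_j|\rho_j(\xi+u)-\rho_j(\xi)|\le C\min(1,|u_x|/K)+C\min(1,|u_y|/K).
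\]
Lemma~\ref{lem:fourier} now yields
\[
\sum_j\big\|T[\rho_jF_j]-\rho_jT[F_j]\big\|
\le C\iint|\nu_x(u_x)\nu_y(u_y)|\sum_j|\rho_j(\xi+u)-\rho_j(\xi)|\dd u\le CK^{-1/2}.
\]
Together with~\eqref{eq:stein}, this shows that
\[
\sum_j\big\|\cD^0_{j,\theta}G_{j,\theta}-\rho_j[h_j(d_j)-(1-\alpha)]\big\|\le CK^{-1/2}.
\]
Adding~\eqref{eq:step2} proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use two elementary facts. First, the logarithms of the coefficients of $N$ and $L$ in $E$ are Lipschitz functions of $p\in[\tau,1-\tau]$, uniformly over designs. Building $W_\bp$ and $W_{\bp'}$ from the same $N$ and $L$, we obtain, for $\bp,\bp'\in[\tau,1-\tau]^2$,
\begin{equation}\label{eq:cont}
|s(\bp')/s(\bp)-1|+\big(\E(W_{\bp'}-W_\bp)^2\big)^{1/2}\le C_\tau|\bp'-\bp| .
\end{equation}
Second, by Chebyshev's inequality, for any random variables $W,W'$, any interval $[a',b']$ and any $u>0$,
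\begin{equation}\label{eq:enlarge}
\E(W'-W)^2\le u^3\quad\Longrightarrow\quad\prob(W'\in[a'-u,b'+u])\ge\prob(W\in[a',b'])-u .
\end{equation}

\paragraph{Fixed parameters.}
Fix $\tau,\Omega,K,c_0$, and suppose that~\eqref{eq:band} holds for all sufficiently late designs. The estimates in this paragraph are uniform in $\bp\in[2\tau,1-2\tau]^2$. By~\eqref{eq:regime}, $\kappa\to0$ and $\widetilde\bp=\bp+o_P(1)$. With probability $1-o(1)$ we have $\widetilde\bp\in[\tau+K\kappa,1-\tau-K\kappa]^2$, and then $\sum_j\rho_j=1$. So the first branch is taken with probability $\lambda-o(1)$.

The selected cell has $|\widetilde\xi_x|,|\widetilde\xi_y|\le K$, so its center satisfies $\bar\bp=\bp+o_P(1)$. Let $t_0=\beta_x\widetilde\xi_x-\beta_y\widetilde\xi_y$. The output is the set of $\theta$ with
\[
t_0+U/\Omega-b\le t(\theta)\le t_0+U/\Omega-a .
\]
Both limits are $O_P(1)$, while $t$ ranges over $(-2/\bar s,2/\bar s)$ and $\kappa\le\bar s\le C\kappa$. Taylor expansion gives, for bounded $t$,
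\[
\log(\theta/\bar\theta)=2\operatorname{artanh}(\bar st/2)=\bar st+O(\bar s^3),\qquad
\log(\widetilde\theta/\bar\theta)=\bar st_0+O(K^2\kappa^2).
\]
By~\eqref{eq:cont}, $\bar s/s(\bp)=1+o_P(1)$. Hence, on the first branch, the logarithms of the endpoints of $I$ are
\begin{equation}\label{eq:ends}
\log\widetilde\theta+s(\bp)\big(U/\Omega-b+o_P(1)\big)\qquad\text{and}\qquad
\log\widetilde\theta+s(\bp)\big(U/\Omega-a+o_P(1)\big).
\end{equation}
Also by~\eqref{eq:cont}, the $L^2$ distance between $W_{\bar\bp}$ and $W_\bp$, evaluated at the selected center, is $o_P(1)$.

\paragraph{Choosing the parameters.}
For $m=1,2,\dots$, define stage $m$ as follows. Let $\tau=1/(5m)$. Let $\Omega=m$ if the noise is regular, and $\Omega=1/2$ otherwise. In both cases~\eqref{eq:band} holds for all late designs, with some $c_0$ that depends on $m$. (In the regular case, use that $w^2/(n+\Sigma)\in[\tau(1-\tau),1]$.) Choose $K$ so that the term $CK^{-1/2}$ in Claim~\ref{clm:eta} is at most $1/m$.

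Now choose indices $i_1<i_2<\cdots$ such that the following hold from the $i_m$-th design on, with the parameters of stage $m$ and for all $\bp\in[2\tau,1-2\tau]^2$: condition~\eqref{eq:band} is satisfied, $\eta\le2/m$, and each $o(1)$ or $o_P(1)$ term above has size at most $1/m$ with probability at least $1-1/m$. Run \textit{ExactRatioCI} with stage $m$ on the designs with index in $[i_m,i_{m+1})$. Before $i_1$, use $\tau=1/5$, $\Omega=1/2$ and $K=1$. None of these choices depends on $\bp$.

Part (a) is Claim~\ref{clm:exact}. Uniformly on compact sets of $\bp$, the first branch is taken with probability tending to one and~\eqref{eq:ends} holds. So $|I|=s(\bp)(b-a+o_P(1))$, and (b) follows from~\eqref{eq:ab}.

If the noise is regular, then $\Omega\to\infty$, so the $L^2$ distance between $W_{\bar\bp}+U/\Omega$ and $W_\bp$ is $o_P(1)$. By~\eqref{eq:enlarge} with $u=\zeta/4$ and the minimality of $[a,b]$, we have $b-a\le Q_\bp(\alpha-\zeta)+\zeta/2$ with probability tending to one. This proves (c).

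Under the hypothesis of (d) the noise is regular, and the laws of $W_\bp$ and $W_{\bar\bp}+U/\Omega$ converge to the standard Gaussian law. Any limit point of $[a,b]$ has Gaussian probability $1-\alpha$ and, by the previous paragraph, length at most $2z$. The only such interval is $[-z,z]$. Since $U/\Omega=o_P(1)$, $s(\bp)\to0$ and $s(\widetilde\bp)/s(\bp)=1+o_P(1)$, exponentiating~\eqref{eq:ends} proves (d).\qed

\section{Missing proofs}\label{app:missing}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to show that every subsequence of designs has a further subsequence along which the bound holds.

\paragraph{Reduction to integer noise.}
In each group we choose an integer-valued function $L'$ of $L$ with $\E(L-L')^2=o(n+\Sigma)$, such that the noisy count can be simulated from $X+L'$ up to $o(1)$ in total variation, uniformly in $p$. If $L$ is integer-valued, take $L'=L$. If $\Sigma=o(n)$, take $L'=0$ and simulate by adding fresh noise. If $L$ is Gaussian or Laplace, pass to a subsequence on which $\Sigma$ is bounded (the previous case) or $\Sigma\to\infty$. In the latter case take $L'=\lfloor L\rfloor$ and simulate by adding a uniform variable on $(0,1)$. The error is at most the total variation of the density of $L$, which is $O(\Sigma^{-1/2})$. We may thus regard $J$ as a randomized function of $(X+L'_x,Y+L'_y)$.

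\paragraph{A flat prior.}
Fix an interior point $\bp^\circ$ of $\mathcal P$. In each group let $m^\circ$ be an integer nearest to $np^\circ$, and choose integers $M=o(n)$ with $M/\sqrt{n+\Sigma}\to\infty$. Independently in the two groups, draw $m$ uniformly from $\{m^\circ-M,\dots,m^\circ+M\}$ and set $p=m/n$. Then $\bp\to\bp^\circ$ uniformly, and $\bp\in\mathcal P$ for late designs.

Let $X^\circ\sim\mathrm{Bin}(n,m^\circ/n)$. By the de Moivre--Laplace local limit theorem, the law of $X-m$ given $m$ is within $o(1)$ in total variation of the law of $X^\circ-m^\circ$, uniformly in $m$. Up to $o(1)$, the observation is therefore $m'=m+R$, where $R=X^\circ-m^\circ+L'$ is independent of $m$.

Since $R=o_P(M)$, the law of $(m',R)$ is within $o(1)$ in total variation of the law under which $m'$ is uniform on $\{m^\circ-M,\dots,m^\circ+M\}$ and independent of $R$. We work under this last law, with $m=m'-R$, and write $\bp'=(m'_x/n_x,m'_y/n_y)$. By the central limit theorem, we can couple $X^\circ$ with a standard Gaussian $N$ so that
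\[
R=\sqrt{np^\circ(1-p^\circ)}\,N+L+o_P(\sqrt{n+\Sigma}).
\]
The mean value theorem then gives
\begin{equation}\label{eq:loc}
\log\theta(\bp')-\log\theta(\bp)=s(\bp^\circ)\,(W+o_P(1)),
\end{equation}
where $W$ has the law of $W_{\bp^\circ}$ and is independent of $(\bp',J)$.

\paragraph{Short intervals cover too rarely.}
Let $Q=Q_{\bp^\circ}(\alpha+\zeta/2)$. Suppose that $\theta(\bp)\in J$ and $|J|\le s(\bp^\circ)(Q-\zeta/2)$. By~\eqref{eq:loc}, outside an event of probability $o(1)$, the variable $W$ then lies in an interval of length at most $Q-\zeta/4$ that is determined by $(\bp',J)$. By independence and the definition of $Q$, this has probability at most $1-\alpha-\zeta/2$. The coverage averaged over the prior is at least $1-\alpha-o(1)$, so
\[
\prob\big(|J|>s(\bp^\circ)(Q-\zeta/2)\big)\ge\zeta/2-o(1).
\]
The same bound holds in the original model, averaged over the prior, and hence for some $\bp$ in its support.

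Finally, \eqref{eq:cont} and~\eqref{eq:enlarge} with $u=\zeta/8$ give $Q_\bp(\alpha+\zeta)\le Q+\zeta/4$ on that support for late designs. Since $Q\le2/\sqrt\alpha$ and $s(\bp)/s(\bp^\circ)\to1$, we eventually have $s(\bp)[Q_\bp(\alpha+\zeta)-\zeta]\le s(\bp^\circ)(Q-\zeta/2)$, which completes the proof.\qed

\end{document}
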